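# On the key rates of communication-optimal hierarchical secure aggregation: an exact region for separated networks and undecidability in general

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical secure aggregation (HSA), users send masked inputs through relays to a server, which recovers their sum. We study the homogeneous model of Xu, Han, Wan and Ge: each user is connected to $n$ relays, the server is trusted, and up to $T_h$ relays collude with up to $T_u$ users. We ask how much key entropy is needed when every link carries the minimum load $1/n$. We first bound the individual and source key rates of every such network by an explicit polygon. We then show that this polygon is the exact region for *separated* networks, in which two users share at most $n-T_h$ relays. For $T_h=1$, these are all networks in which no two users have the same relays. The optimal keys are zero-sum keys on groups of users, and the two key rates cannot always be minimized together. Without separation, no effective exact characterization exists: it is undecidable whether the optimal source key rate of a given homogeneous network, with given thresholds, is at most a given rational number.

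**Index Terms:** Secure aggregation, hierarchical network, relay-user collusion, key rate region, almost entropic matroid.

## I. Introduction

Secure aggregation lets a federated learning server obtain the sum of local updates without exposing the updates themselves [2]. In its information-theoretic form, the users mask their inputs with correlated keys, and one asks for the least communication and the least key that give perfect security [3].

Hierarchical secure aggregation places relays between the users and the server. Zhang *et al.* determined the rate region of trees with colluding users [4], and studied cyclic networks without collusion [5]. Later work on trees treats heterogeneous security constraints [6], dropouts [7] and groupwise keys [8]. For one-hop networks, Hu and Ulukus studied trade-offs among the keys of different users [9].

The closest work is that of Xu, Han, Wan and Ge [1], who allow any homogeneous topology and let relays collude with users. They determined when the loads $(1/n,1/n)$ are attainable, and attained them with individual and source key rates $(1,N-1)$, where $N$ is the number of users. They also gave lower bounds on the key rates, and obtained exact values for one colluding relay on certain networks of cyclic type. They left open the key rates of general networks under large coalitions.

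This paper shows how far that problem can be solved. The contributions are as follows.

1. We prove an outer bound on the key rates at optimal communication, valid for every homogeneous network and for nonlinear schemes. It is exact whenever two users share at most $n-T_h$ relays. For these networks we obtain a closed form for the individual key rate, a packing formula for the source key rate, and an example in which the two rates conflict.
2. For every matroid without coloops, we construct a homogeneous network whose optimal source key rate equals an explicit number if and only if the matroid is almost entropic. The general problem is therefore undecidable. In these networks $T_h$ grows with the matroid.

The converse uses Narayanan's principal sequence of partitions [10], which Chan *et al.* applied to entropy functions [11]. The schemes keep the network code of [1] and replace its keys. Their security rests on a rank theorem from list decoding [12], [13]. Encoding matroids in coding problems goes back to [18], [19], and network coding is known to be undecidable [20]. The difficulty here is that all coalitions of the given sizes must be resisted, so the matroid has to be expressed through the topology alone.

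Section II gives the model and the results we cite, and Section III states the main results. Section IV proves the converse and Section V gives the schemes. Section VI treats the example and the matroid construction. Section VII concludes.

*Notation.* We write $[N]=\{1,\dots,N\}$, $x^+=\max\{x,0\}$, $A+i=A\cup\{i\}$ and $A-i=A\setminus\{i\}$. For a set of users, $\bar A=[N]\setminus A$. For a partition $\mathcal Q$, $|\mathcal Q(A)|$ is the number of parts meeting $A$. For a set function, $p(A|B)=p(A\cup B)-p(B)$. Logarithms are to base $q$.

## II. System model and related results

### A. System model

There are $N$ users, $K$ relays and one server. User $i$ is connected to a set $\mathcal H_i$ of $n<K$ relays, and each relay to $m$ users. The inputs $W_i\in\mathbb F_q^L$ are independent and uniform. The keys $Z=(Z_1,\dots,Z_N)$ are independent of $W=(W_1,\dots,W_N)$. All random variables have finite ranges.

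User $i$ sends each relay $j\in\mathcal H_i$ a function $X_{i,j}$ of $(W_i,Z_i)$. Relay $j$ sends the server a function $Y_j$ of the messages it receives. Let $X_A$ denote all messages of the users in $A$, and $X_{A,\mathcal T}$ those sent to relays in $\mathcal T$. A scheme must satisfy two conditions.

- *Decodability:* $H(\sum_iW_i\mid Y_1,\dots,Y_K)=0$.
- *Security:* $I(W;X_{[N],\mathcal T}\mid W_A,Z_A)=0$ whenever $|\mathcal T|\le T_h$ and $|A|\le T_u$.

A tuple $(R_X,R_Y,R_Z,R_{Z_\Sigma})$ is achievable if, for some $L$, a scheme satisfies
$$H(X_{i,j})\le R_XL,\quad H(Y_j)\le R_YL,\quad H(Z_i)\le R_ZL,\quad H(Z)\le R_{Z_\Sigma}L$$
for all $i,j$. Let $\mathcal R^*$ be the closure of the set of achievable tuples. We study the *key region*
$$\mathcal K=\{(R_Z,R_{Z_\Sigma}):(1/n,1/n,R_Z,R_{Z_\Sigma})\in\mathcal R^*\}.$$
Let $R_Z^*$ and $R_{Z_\Sigma}^*$ be the infima of its two coordinates. They are attained when $\mathcal K\neq\emptyset$, since $\mathcal K$ is closed and $H(Z_i)\le H(Z)\le\sum_iH(Z_i)$.

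Throughout, $T_h\ge1$ and $0\le T_u\le N-2$. Put
$$g=N-T_u,\qquad \tau=\min\{T_h,n\}.$$
The letter $G$ always denotes a set of $g$ users, that is, the complement of a largest user coalition. For a nonempty user set $B$ and a relay set $\mathcal T$, define
$$\Gamma(B)=\bigcup_{i\in B}\mathcal H_i,\qquad e(B,\mathcal T)=\sum_{i\in B}|\mathcal H_i\cap\mathcal T|,\qquad d_{\mathcal T}(B)=n-|\Gamma(B)\setminus\mathcal T|.$$
Then $d_{\mathcal T}(\{i\})=|\mathcal H_i\cap\mathcal T|$, and $d_{\mathcal T}(B)\le\tau$ when $|\mathcal T|\le T_h$. The largest number of links leaving $G$ that a coalition can observe is
$$e(G)=\max_{|\mathcal T|\le T_h}e(G,\mathcal T).$$

In this notation, the general results of [1] read as follows.

**Theorem 1** ([1, Theorems 5–7]). *The loads $(1/n,1/n)$ are attainable if and only if*
$$|\Gamma(G)|\ge n+T_h\quad\text{for every }G.\tag{1}$$
*They are then attainable with key rates $(1,N-1)$. Every scheme attaining them has $R_Z\ge\tau/n$. If $T_hm+T_u<N$, it also has $R_{Z_\Sigma}\ge(\tau T_u+T_hm)/n$.*

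Exact key rates are given in [1] for $T_h=1$ in two cases: multiple cyclic networks with $T_u+m\le\min\{N-1,K-n\}$, and cyclic networks with $n=2$.

### B. Hypergraphs and almost entropic matroids

A property holds *generically* if it holds outside the zero set of a nonzero polynomial. Finitely many generic properties can be met together over every sufficiently large extension $\mathbb F$ of $\mathbb F_q$.

**Theorem 2** ([12]; in this form, [13, Theorem 2.11]). *Consider a hypergraph with at least two vertices, with repeated edges allowed. Suppose that*
$$\sum_{\text{edges }E}(|\mathcal Q(E)|-1)^+\ge r(|\mathcal Q|-1)$$
*for every partition $\mathcal Q$ of its vertices. Give each edge a generic column vector $\mathbf v_E\in\mathbb F^r$. If row vectors $\mathbf a_u$, indexed by the vertices, satisfy $\mathbf a_u\mathbf v_E=\mathbf a_{u'}\mathbf v_E$ whenever $u,u'\in E$, then they are all equal.*

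The cited statement uses $\mathbf v_E=(1,x_E,\dots,x_E^{r-1})^{\mathsf T}$ with indeterminates $x_E$. This shows that the relevant minor is a nonzero polynomial in the entries of the $\mathbf v_E$.

A set function on a finite set $\Omega$ is *almost entropic* if it is a limit of functions $A\mapsto H(\xi_A)$, where $\xi=(\xi_v)_{v\in\Omega}$ is a random vector. These functions form a closed convex cone [21]. In particular, limits of scaled conditional entropy functions are almost entropic. A matroid is almost entropic if its rank function is.

**Theorem 3.**

1. [14] *If $\rho$ is almost entropic and $\theta>0$, there are $c>0$ and a random vector $\xi$ such that, for every $A$, $\xi_A$ is uniform on its support and $|H(\xi_A)-c\rho(A)|\le\theta c$.*
2. [15] *If $\rho$ is almost entropic, so is $A\mapsto\rho(A)-\sum_{v\in A}\rho(v\mid\Omega-v)$.*
3. [16], building on [17]. *No algorithm decides whether a finite matroid is almost entropic.*

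## III. Main results

Let $\mathcal P$ be the set of pairs $(R_Z,R_{Z_\Sigma})$ for which there are numbers $\delta\ge0$ and $y_A\ge0$, indexed by $A\subseteq[N]$ with $|A|\ge2$, such that
$$\tau+\sum_{A\ni i}y_A\le nR_Z\quad\text{for every }i,\tag{2}$$
$$\tau(N-1)+\sum_Ay_A(|A|-1)-\delta\le nR_{Z_\Sigma},\tag{3}$$
$$\tau(g-1)+\sum_Ay_A(|A\cap G|-1)^+-\delta\ge e(G)\quad\text{for every }G.\tag{4}$$
Thus $\mathcal P$ is an unbounded rational polygon that can be computed from the network.

The variables describe a key design. All users share zero-sum keys of size $\tau$, each group $A$ shares further zero-sum keys of size $y_A$, and $\delta$ dimensions are then removed from the source key. Condition (4) says that the key still hidden from $\bar G$ is large enough to cover the observed links. Our first result is that no scheme does better than this count.

**Theorem 4.** *For every homogeneous network, $\mathcal K\subseteq\mathcal P$.*

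Call the network *separated* if $|\mathcal H_i\cap\mathcal H_{i'}|\le n-T_h$ for all $i\ne i'$. A separated network has $\tau=T_h$ and satisfies (1).

**Theorem 5.** *For every separated network, $\mathcal K=\mathcal P$. Every rational point of $\mathcal P$ is attained by a linear scheme with a uniform source key.*

**Corollary 1.** *Let the network be separated, and let $e_{\max}=\max_Ge(G)$.*

1. $nR_Z^*=\max\{T_h,\ e_{\max}/(g-1)\}$.
2. *The optimal source key rate is given by*
$$nR_{Z_\Sigma}^*=T_h(N-1)+\max_x\sum_Gx_G\big(e(G)-T_h(g-1)\big).$$
*The maximum is over $x\ge0$ with $\sum_Gx_G\ge1$ and $\sum_Gx_G(|A\cap G|-1)^+\le|A|-1$ for all nonempty $A\subseteq[N]$.*
3. *If $e_{\max}\le T_h(g-1)$, then $\mathcal K$ is the quadrant with corner $\big(T_h/n,\ (T_hT_u+e_{\max})/n\big)$.*
4. *Let $T_u=N-2$. Give each pair of users the weight $T_h+\min\{T_h,|\mathcal H_i\cap\mathcal H_{i'}|\}$. Then $\mathcal K$ is a quadrant, $nR_Z^*$ is the largest weight of a pair, and $nR_{Z_\Sigma}^*$ is the largest weight of a spanning tree on the users.*

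In the regions determined in [1], [4], [5], one scheme minimizes both key rates. This fails already for $n=2$ and one colluding relay.

**Theorem 6.** *Let the $12$ relays and $18$ users be the vertices and edges of the truncated tetrahedron, with each user connected to its two endpoints. For $T_h=1$ and $T_u=15$,*
$$\mathcal K=\left\{R_Z\ge\tfrac34,\quad R_{Z_\Sigma}\ge\tfrac{25}2,\quad R_Z+R_{Z_\Sigma}\ge\tfrac{27}2\right\}.$$

Finally, no computable polygon can extend Theorem 5 to all homogeneous networks.

**Theorem 7.** *Fix any prime power $q$. From a matroid $\mathcal M$ without coloops one can compute a homogeneous network, thresholds $T_h,T_u$ satisfying (1), and a rational number $R_0$ such that*
$$R_{Z_\Sigma}^*\ge R_0,\quad\text{with equality if and only if }\mathcal M\text{ is almost entropic}.$$
*Consequently, no algorithm decides, given a homogeneous network, its thresholds and a rational number $R$, whether $R_{Z_\Sigma}^*\le R$.*

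*Analysis of Results:* If $T_hm+T_u<N$, then $e_{\max}=T_hm\le T_h(g-1)$. Corollary 1(3) then shows that both lower bounds of Theorem 1 are exact on every separated network.

For larger coalitions, the overlaps between the sets $\mathcal H_i$ matter. In the network of Theorem 6, Theorem 1 gives only $R_Z\ge1/2$ and the achievable pair $(1,17)$. The true corner points are $(3/4,51/4)$ and $(1,25/2)$.

On a cycle with $n=2$ and $T_h=1$, parts 4 and 3 of Corollary 1 give $(1,N-1)$ for $T_u=N-2$ and $(1/2,(N-1)/2)$ for $T_u=N-3$. These are the values of [1, Theorems 9 and 10]. Cyclic networks with $T_h\ge2$, and multiple cyclic networks with $N>K$, are not separated, so Theorem 5 does not apply to them.

## IV. Converse proof

### A. The randomness carried by the messages

Fix $(R_Z,R_{Z_\Sigma})\in\mathcal K$ and a sequence of schemes approaching this point. In this section entropy is measured in units of $L/n$. Thus $H(W_i)=n$, and each message has entropy at most $1+o(1)$. Passing to a subsequence, we may define
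$$p(A)=\lim H(X_A\mid W),\qquad A\subseteq[N].$$
This function is monotone and submodular, and $p(\emptyset)=0$. Property (P2) below is a form of the key dependence observed in [1, Section VI].

**Lemma 1.** *The function $p$ has the following properties.*

- (P1) $p(i)\le nR_Z$ *and* $p([N])\le nR_{Z_\Sigma}$.
- (P2) $p(i\mid[N]-i)=0$.
- (P3) $p(G\mid\bar G)\ge e(G)$.
- (P4) $p(i\mid A)\ge\tau$ *whenever $i\notin A$ and $|A|\le T_u$.*
- (P5) $p(i\mid\bar G)\ge d_{\mathcal T}(\{i\})+d_{\mathcal T}(G-i)$ *whenever $i\in G$ and $|\mathcal T|\le T_h$.*

*Proof:* Given $W$, the messages $X_A$ are functions of $Z_A$. This proves (P1).

Let $B$ be nonempty and let $\mathcal T$ be any relay set. The sum $\sum_{i\in B}W_i$ has entropy $n$ and is independent of $(W_{\bar B},X_{\bar B})$. By decodability, it is determined by this pair together with $X_{B,\mathcal T}$ and the $Y_j$ with $j\in\Gamma(B)\setminus\mathcal T$. Hence
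$$I(X_{B,\mathcal T};W_B\mid W_{\bar B},X_{\bar B})\ge d_{\mathcal T}(B)-o(1),$$
and therefore
$$H(X_{B,\mathcal T}\mid W,X_{\bar B})\le e(B,\mathcal T)-d_{\mathcal T}(B)+o(1).\tag{5}$$
Taking $B=\{i\}$ and $\mathcal T=\mathcal H_i$ gives (P2).

Decodability also gives $H(X_i\mid Z,W_{[N]-i})\ge n$. By the chain rule, $H(X_G\mid Z,W_{\bar G})\ge gn$. The messages of $G$ outside $X_{G,\mathcal T}$ have entropy at most $gn-e(G,\mathcal T)+o(1)$. Thus, for $|\mathcal T|\le T_h$,
$$\begin{aligned}H(X_{G,\mathcal T}\mid W,X_{\bar G})&\ge H(X_{G,\mathcal T}\mid W,Z_{\bar G})\\&=H(X_{G,\mathcal T}\mid W_{\bar G},Z_{\bar G})\\&\ge H(X_{G,\mathcal T}\mid W_{\bar G},Z)\ \ge\ e(G,\mathcal T)-o(1),\end{aligned}\tag{6}$$
where the equality is the security condition. This proves (P3).

For (P4), choose $G\ni i$ disjoint from $A$, and choose $\mathcal T\subseteq\mathcal H_i$ of size $\tau$. The messages of $G-i$ contribute at most $e(G,\mathcal T)-\tau+o(1)$ to the left side of (6). So $p(i\mid A)\ge p(i\mid\bar G)\ge\tau$.

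For (P5), put $B=G-i$. The left side of (6) is at most $H(X_i\mid W,X_{\bar G})+H(X_{B,\mathcal T}\mid W,X_{\bar B})$. Now apply (5). ∎

### B. Proof of Theorem 4

Put $f(A)=p(A\mid\bar A)$ and $r=nR_Z$. By (P1) and (P4), $r\ge\tau$. The function $f$ is supermodular and vanishes on singletons. For $i\notin B$,
$$f(B+i)-f(B)=p(i\mid\overline{B+i}).$$
This increment is at most $r$, and it is at least $\tau$ when $|B|\ge g-1$.

For nonempty $A$ and real $\lambda$, put $f_\lambda(A)=f(A)-\lambda(|A|-1)$. This function satisfies the supermodular inequality on intersecting pairs. Applying that inequality repeatedly, for disjoint sets $A_1,\dots,A_s$ that all meet $B$, gives
$$f_\lambda(B\cup A_1\cup\dots\cup A_s)\ge f_\lambda(B)+\sum_{j=1}^s\big(f_\lambda(A_j)-f_\lambda(A_j\cap B)\big).\tag{7}$$

Let $\Phi_B(\lambda)$ be the maximum of $\sum_{A\in\mathcal Q}f_\lambda(A)$ over partitions $\mathcal Q$ of $B$. It is continuous and piecewise linear in $\lambda$. Since $f(A)\le r(|A|-1)$, we have $\Phi_B(r)=0$. Let $\Pi_\lambda$ be a maximizing partition of $[N]$ with the fewest parts, chosen piecewise constant in $\lambda$.

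**Step 1: the weights $y_A$.** We claim that each part $B'$ of a maximizing partition of any set $B$ lies inside one part of $\Pi_\lambda$. Let $A_1,\dots,A_s$ be the parts of $\Pi_\lambda$ meeting $B'$. Splitting $B'$ cannot improve its partition, so $f_\lambda(B')\ge\sum_jf_\lambda(A_j\cap B')$. By (7), merging $A_1,\dots,A_s$ does not lower the value of $\Pi_\lambda$. Hence $s=1$.

For all but finitely many $\lambda$, the number $-\Phi_B'(\lambda)$ equals $|B|$ minus the number of parts of a maximizing partition. The claim gives
$$-\Phi_B'(\lambda)\le|B|-|\Pi_\lambda(B)|=\sum_{A\in\Pi_\lambda}(|A\cap B|-1)^+,$$
with equality for $B=[N]$.

For $|A|\ge2$, let $y_A$ be the length of $\{\lambda\in[\tau,r]:A\in\Pi_\lambda\}$. Each user lies in exactly one part of each $\Pi_\lambda$, so (2) holds. Integration over $[\tau,r]$ gives
$$\Phi_G(\tau)\le\sum_Ay_A(|A\cap G|-1)^+,\qquad\Phi_{[N]}(\tau)=\sum_Ay_A(|A|-1).\tag{8}$$

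**Step 2: the number $\delta$.** Put $\delta=\Phi_{[N]}(\tau)-f_\tau([N])\ge0$. By (8), the left side of (3) equals $f([N])=p([N])$. So (3) follows from (P1).

Fix $G$, and let $A_1,\dots,A_s$ be the parts of $\Pi_\tau$ meeting it. By (7),
$$f_\tau(A_1\cup\dots\cup A_s)\ge f_\tau(G)-\Phi_G(\tau)+\sum_{j=1}^sf_\tau(A_j).$$
We add the remaining parts one at a time. If $B\supseteq G$, $A\cap B=\emptyset$ and $i\in A$, then
$$f_\tau(B\cup A)\ge f_\tau(B+i)+f_\tau(A)\ge f_\tau(B)+f_\tau(A).$$
The first step uses $f_\tau(\{i\})=0$, and the second uses the lower bound on increments. We arrive at
$$f_\tau([N])\ge f_\tau(G)-\Phi_G(\tau)+\Phi_{[N]}(\tau).$$
Equivalently, $f(G)\le\tau(g-1)+\Phi_G(\tau)-\delta$. With (P3) and (8), this gives (4). ∎

## V. Achievable schemes

### A. The network code and its masks

We use the network code of [1] with $\ell$ symbols per link. View $W_i$ as a column in $\mathbb F^{n\ell}$, where $\mathbb F$ is a large extension of $\mathbb F_q$. Give relay $j$ a generic matrix $\mathbf D_j\in\mathbb F^{n\ell\times\ell}$, and let $\mathbf E_i$ be the inverse of $(\mathbf D_j)_{j\in\mathcal H_i}$.

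User $i$ computes a mask $V_i\in\mathbb F^{n\ell}$ from its key, and the masks satisfy $\sum_iV_i=0$. The messages are
$$(X_{i,j})_{j\in\mathcal H_i}=\mathbf E_i(W_i+V_i),\qquad Y_j=\sum_{i:\,j\in\mathcal H_i}X_{i,j}.$$

*Decodability:* The server computes $\sum_j\mathbf D_jY_j=\sum_i(W_i+V_i)=\sum_iW_i$. Every link has load $1/n$.

*Security:* Let $M_{i,j}$ be block $j$ of $\mathbf E_iV_i$, and define $M_{A,\mathcal T}$ in the same way as $X_{A,\mathcal T}$. From now on, $|\mathcal T|\le T_h$.

**Lemma 2.** *If $M_{G,\mathcal T}$ is uniform and independent of $Z_{\bar G}$ for every $(G,\mathcal T)$, then the scheme is secure.*

*Proof:* The hypothesis extends to every set $B$ with $|B|>g$, by induction on $|B|$. Indeed, take $i\in B$ and a set $G$ with $i\in G\subseteq B$. Then $M_{i,\mathcal T}$ is uniform given $Z_{\bar G}$, hence given $Z_{\bar B}$. By induction, $M_{B-i,\mathcal T}$ is uniform given $(Z_{\bar B},Z_i)$. Since $Z_i$ determines $M_{i,\mathcal T}$, the claim follows.

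Thus, for $|B|\ge g$, the messages $X_{B,\mathcal T}$ are uniform given $(W,Z_{\bar B})$. The other observed messages are functions of $(W_{\bar B},Z_{\bar B})$. ∎

The linear functionals of $M_{G,\mathcal T}$ are the expressions $\sum_{i\in G}\mathbf a_iV_i$ in which the row vectors $\mathbf a_i$ satisfy
$$\mathbf a_i\mathbf D_j=0\qquad(i\in G,\ j\in\mathcal H_i\setminus\mathcal T).\tag{9}$$
The coefficient of $M_{i,j}$ is $\mathbf a_i\mathbf D_j$, so this correspondence is bijective.

**Lemma 3.** *Give each $A\subseteq[N]$ a generic matrix $\mathbf S_A$ with $n\ell$ rows and $w_A\ell\ge0$ columns, where $w_{[N]}\ge\tau$. Suppose that every partition $\mathcal Q$ of $G$ satisfies*
$$\sum_Aw_A(|\mathcal Q(A)|-1)^+\ge\sum_{B\in\mathcal Q}d_{\mathcal T}(B).\tag{10}$$
*Then the system consisting of (9) and*
$$(\mathbf a_i-\mathbf a_{i'})\mathbf S_A=0\qquad(A\subseteq[N],\ i,i'\in A\cap G)\tag{11}$$
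*has only the zero solution.*

*Proof:* Form a hypergraph on $G\cup\{0\}$, and put $\mathbf a_0=0$. Each column of $\mathbf D_j$ with $j\notin\mathcal T$ gives the edge $\{0\}\cup\{i\in G:j\in\mathcal H_i\}$. Each column of $\mathbf S_A$ gives the edge $A\cap G$.

Take a partition of the vertices, and let $B_1,\dots,B_s$ be the parts not containing $0$. In the sum of Theorem 2, the relay edges contribute
$$\ell\sum_{b=1}^s|\Gamma(B_b)\setminus\mathcal T|=n\ell s-\ell\sum_{b=1}^sd_{\mathcal T}(B_b).$$
If the part containing $0$ also contains a user, the edges of $\mathbf S_{[N]}$ contribute at least $\tau\ell s$, and each $d_{\mathcal T}(B_b)$ is at most $\tau$. Otherwise the $B_b$ partition $G$, and (10) applies. In both cases the total is at least $n\ell s$. By Theorem 2, every $\mathbf a_i$ equals $\mathbf a_0=0$. ∎

**Lemma 4.** *Let $\mathcal S$ be a finite-dimensional space over $\mathbb F$. For each $(G,\mathcal T)$, let $\pi_{G,\mathcal T}$ be a linear map on a subspace $\mathcal S_G\subseteq\mathcal S$, with kernel of dimension at least $c$. If $|\mathbb F|$ exceeds $c$ times the number of pairs, then some subspace $\mathcal S'$ of codimension $c$ satisfies $\pi_{G,\mathcal T}(\mathcal S'\cap\mathcal S_G)=\pi_{G,\mathcal T}(\mathcal S_G)$ for all pairs.*

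*Proof:* Choose a linear map $\mathcal S\to\mathbb F^c$ that is onto when restricted to each kernel. Each requirement follows from the nonvanishing of a minor of degree $c$, so such a map exists. Let $\mathcal S'$ be its kernel. Every element of $\mathcal S_G$ can be moved into $\mathcal S'$ by adding an element of $\ker\pi_{G,\mathcal T}$. ∎

### B. Scheme for Theorem 5

Take a rational point of $\mathcal P$ and a rational solution $(y,\delta)$ of (2)–(4). Let $\ell$ be a common denominator. Put $w_{[N]}=\tau+y_{[N]}$, and $w_A=y_A$ for the other sets with $|A|\ge2$. Smaller sets have $w_A=0$.

Let $\mathcal S$ be the space of arrays $(\kappa_{A,i})_{i\in A}$ with $\kappa_{A,i}\in\mathbb F^{w_A\ell}$ and $\sum_{i\in A}\kappa_{A,i}=0$ for each $A$. The keys and masks are
$$Z_i=(\kappa_{A,i})_{A\ni i},\qquad V_i=\sum_{A\ni i}\mathbf S_A\kappa_{A,i}.$$
Let $\mathcal S_G$ be the subspace on which $Z_{\bar G}=0$. Let $\pi_{G,\mathcal T}$ send an element of $\mathcal S_G$ to the resulting $M_{G,\mathcal T}$.

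We check (10). For the partition into singletons, it follows from (4). Every other partition has a part $B$ with $|B|\ge2$, and separation gives $d_{\mathcal T}(B)\le0$. The right side of (10) is then at most $\tau(|\mathcal Q|-1)$, which the term $A=[N]$ supplies.

A functional vanishes on the image of $\pi_{G,\mathcal T}$ exactly when it satisfies (11). By Lemma 3, the matrices can be chosen so that every $\pi_{G,\mathcal T}$ is onto. Moreover, by (4),
$$\dim\mathcal S_G=\ell\sum_Aw_A(|A\cap G|-1)^+\ge\ell\big(e(G,\mathcal T)+\delta\big).$$
Apply Lemma 4 with $c=\delta\ell$, and draw the source key uniformly from $\mathcal S'$. Given $Z_{\bar G}$, it is uniform on a coset of $\mathcal S'\cap\mathcal S_G$. Hence $M_{G,\mathcal T}$ is uniform, and Lemma 2 gives security.

The lengths of $Z_i$ and of the source key are $\ell$ times the left sides of (2) and (3). So the chosen point is attained. Rational points are dense in $\mathcal P$, and Theorem 4 gives the reverse inclusion. ∎

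### C. Proof of Corollary 1

1. Fix $i_0\in G$. Since $(|A\cap G|-1)^+\le|A\cap(G-i_0)|$, conditions (2) and (4) give $e(G)\le(g-1)nR_Z$. Also $nR_Z\ge T_h$ by (2). The bound is attained with $y_{[N]}=(e_{\max}/(g-1)-T_h)^+$ and all other variables zero.

2. This is the dual of the linear program that minimizes the left side of (3) subject to (4).

3. For achievability, take $y=0$ and $\delta=T_h(g-1)-e_{\max}$. For the converse, use part 1, and use part 2 with $x$ the indicator of one set attaining $e_{\max}$.

4. The stated weight is $e(\{i,i'\})$. The indicator of a spanning tree is feasible in part 2, so parts 1 and 2 give the lower bounds. For each integer $\lambda>T_h$, join the pairs of weight at least $\lambda$. Let $y_A$ count the values of $\lambda$ for which $A$ is a connected component, and put $\delta=0$. Then (4) holds, and (2) holds with $nR_Z=e_{\max}$. By Kruskal's algorithm, the left side of (3) is the maximum weight of a spanning tree. ∎

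## VI. Further analysis of key rates

### A. An illustrative example: proof of Theorem 6

The truncated tetrahedron is a simple, 3-edge-connected cubic graph. It consists of four disjoint triangles and a perfect matching, and it has no other triangles. The network is separated, with $n=2$ and $g=3$. We have $e(G)=3$ when $G$ is one of the twelve vertex stars, and $e(G)\le2$ otherwise.

Take $\delta=0$. The choice $y_{[N]}=1/2$ gives $(3/4,51/4)$. The choice $y_A=1$ on the four triangles gives $(1,25/2)$. By convexity, the stated region lies in $\mathcal P$.

For the converse, $R_Z\ge3/4$ follows from Corollary 1(1). Suppose that a nonempty edge set $A$ touches $v_A$ vertices and contains $t_A$ triangle edges. Summing (4) over the stars gives
$$\sum_Ay_A(2|A|-v_A)\ge12(1+\delta).\tag{12}$$
We claim that
$$\tfrac23(2|A|-v_A)\le|A|-1,\qquad\tfrac34(2|A|-v_A)\le|A|-1+\tfrac{t_A}{12}.\tag{13}$$
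The first inequality says $|A|\le2v_A-3$. This holds in every simple graph of maximum degree three without $K_4$.

The second says $t_A\ge12-3b$, where $b=3v_A-2|A|$. It is trivial for $b\ge4$. If $v_A=12$, then $b/2$ edges are missing, so $t_A\ge12-b/2$. If $v_A<12$, then $b\ge3$ by edge-connectivity, and only $b=3$ remains. In that case $v_A$ is odd. For $v_A=3$, the set $A$ is a triangle. For $v_A\ge5$, it has $3(v_A-1)/2$ edges, of which at most $(v_A-1)/2$ are matching edges. In both cases $t_A\ge3$.

By (3), $\sum_Ay_A(|A|-1)\le2R_{Z_\Sigma}-17+\delta$. By (2), $\sum_Ay_At_A\le12(2R_Z-1)$. Combining these with (12) and (13) gives
$$2R_{Z_\Sigma}\ge25+7\delta,\qquad2R_Z+2R_{Z_\Sigma}\ge27+8\delta.$$
Since $\delta\ge0$, the theorem follows. ∎

### B. The network of a matroid

Let $\mathcal M$ have ground set $\Omega$, rank function $\rho$ and no coloops. A *test* is a pair $t=(v,B)$ with $\rho(B+v)>\rho(B)$. As $v$ is not a coloop, $B+v\ne\Omega$.

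We arrange the users in disjoint clusters, starting with the following ones.

- A cluster $C_0$ contains a user $o$.
- For each $v\in\Omega$, a cluster $C_v$ contains a user also called $v$.
- For each test $t=(v,B)$, a cluster $C_t$ contains a *copy* $u_t$ of each $u\in\Omega\setminus(B+v)$.

Draw the *primary arrows* $C_u\to u_t$ for each copy, and $C_t\to v$ for each test $t=(v,B)$. For each primary arrow $C\to i$, put a new user $i^*$, called a *balancer*, in the cluster of $i$, and draw the arrow $C_0\to i^*$. No two clusters have arrows to each other's users. Let $\alpha$ be the total number of copies and balancers.

Add idle users and at least two wholly idle clusters, until there are $k\ge21$ clusters of $k$ users each.

For a user $i$ and a cluster $C\not\ni i$, define $\beta(i,C)$ as follows. Start from zero. For each primary arrow $C\to i$ with balancer $i^*$, add $1$ to $\beta(i,C)$ and $\beta(i^*,C_0)$, and subtract $1$ from $\beta(i^*,C)$ and $\beta(i,C_0)$. Then $\beta\le1$, with equality exactly on arrows. Also
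$$\sum_C\beta(i,C)=0\ \text{ for every }i,\qquad\sum_{i\in C'}\beta(i,C)=0\ \text{ for all clusters }C'\ne C.\tag{14}$$

Each unordered pair of clusters $\{C,C'\}$ receives a *block* of $2k$ relays. Each of these relays is connected to all of $C\cup C'$ except one user of $C$ and one of $C'$. A user $i\in C'$ is omitted by exactly $2-\beta(i,C)$ relays of the block, and symmetrically for users of $C$. This is possible by the second identity in (14).

Any two users of $C\cup C'$ have at most $2k-2$ common relays in the block. Indeed, two users of the same cluster are omitted by disjoint nonempty sets of relays. Of two users in different clusters, at least one receives no arrow from the other's cluster, and so is omitted at least twice.

Put $\sigma=2k-2$. By the first identity in (14), each user of $C$ misses exactly $\sigma$ of the $2k(k-1)$ relays in $\Gamma(C)$. The network is therefore homogeneous, with
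$$N=k^2,\quad K=k^2(k-1),\quad n=2(k-1)^2,\quad m=2(k-1).$$
Set
$$T_h=36k,\qquad T_u=N-k-1,\qquad nR_0=T_h(N-2)+\sigma+\alpha+\rho(\Omega).$$
Since $k\ge21$, we have $n-2k\ge T_h$. Thus $\tau=T_h$ and $g=k+1$.

We record three facts.

- If $B$ lies in one cluster and $|B|\ge2$, then $|\Gamma(B)|=n+\sigma$.
- If $B$ meets two clusters, then $|\Gamma(B)|\ge2n-2k\ge n+\tau$. In particular, (1) holds.
- If $i\notin C$, then $|\Gamma(C)\cap\mathcal H_i|=\sigma+\beta(i,C)$.

For a pair $(G,\mathcal T)$ and a partition $\mathcal Q$ of $G$, put
$$\Delta(\mathcal Q)=\sum_{B\in\mathcal Q}d_{\mathcal T}(B)-\tau(|\mathcal Q|-1).$$
This is the amount by which zero-sum keys of size $\tau$ fail condition (10). Call $(G,\mathcal T)$ *critical* if $\Delta(\mathcal Q)>0$ for some $\mathcal Q$. The next lemma shows that only the arrows produce critical pairs.

**Lemma 5.** *If $\Delta(\mathcal Q)>0$, then $\mathcal Q=\{C,\{i\}\}$ for an arrow $C\to i$, and $\Delta(\mathcal Q)=1$. Moreover, $e(G,\mathcal T)\le(k-1)\tau+\sigma+1$ for critical pairs, and $e(G,\mathcal T)\le(k-1)\tau+\sigma$ for all other pairs.*

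*Proof:* First suppose that $G=C+i$ for a cluster $C$, and let $\mathcal Q_0=\{C,\{i\}\}$. Then
$$\Delta(\mathcal Q_0)=|\mathcal T\cap\Gamma(C)|+|\mathcal T\cap\mathcal H_i|-\sigma-\tau\le\beta(i,C),$$
$$e(G,\mathcal T)=(k-1)|\mathcal T\cap\Gamma(C)|+|\mathcal T\cap\mathcal H_i|\le(k-1)\tau+\sigma+\Delta(\mathcal Q_0).$$

Next suppose that $G$ contains no cluster. Call a relay heavy if it has at least $k-1$ neighbors in $G$. If a heavy relay exists, then $G$ meets at most four clusters. If none of these contains $k-1$ users of $G$, all heavy relays lie in the at most six blocks between them. Otherwise $G$ meets at most three clusters, and at most $\sigma$ heavy relays lie outside the blocks between them. In either case there are at most $12k$ heavy relays, each with at most $k+1$ neighbors in $G$. Hence
$$e(G,\mathcal T)\le(k-2)\tau+36k=(k-1)\tau.$$

This proves the bounds on $e(G,\mathcal T)$. They imply that the partition into singletons has $\Delta=e(G,\mathcal T)-k\tau\le0$.

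Consider any other partition. If a part $B$ meets two clusters, then $d_{\mathcal T}(B)\le0$, so $\Delta\le0$. Otherwise let $s\ge1$ be the number of parts that are not singletons, and let $\mathcal T^+$ consist of the relays in $\mathcal T$ adjacent to every part. Then
$$\Delta(\mathcal Q)\le|\mathcal T^+|-s\sigma.$$
Since $G$ meets at least two clusters, $\mathcal T^+$ lies in one block. If $s\ge2$, then $|\mathcal T^+|\le2k\le2\sigma$. If at least two parts are singletons, then $|\mathcal T^+|\le2k-2=\sigma$. The only remaining partition consists of a whole cluster and one user, and it was treated first. ∎

### C. Converse for Theorem 7

Take a point of $\mathcal K$ and the function $p$ of Lemma 1. For a cluster $C$ and a user $i\notin C$, choose $\mathcal T$ of size $\tau$ with $\Gamma(C)\cap\mathcal H_i\subseteq\mathcal T\subseteq\Gamma(C)$. If $C\to i$ is an arrow, then (P5) and submodularity give
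$$p(i\mid A)\ge(\sigma+1)+(\tau-\sigma)=\tau+1\quad\text{whenever }A\cap(C+i)=\emptyset.\tag{15}$$

Let $G_0$ consist of one idle cluster and one user of another idle cluster. The same choice of $\mathcal T$ shows that $e(G_0)\ge(k-1)\tau+\sigma$. On subsets of $\bar G_0$, define
$$h(A)=p(A)-\tau|A|.$$
This function is submodular, and it is monotone by (P4). By (15), for each arrow $C\to i$, adding $i$ to a set disjoint from $C+i$ raises $h$ by at least one.

Let $J$ be the set of all copies, and $J_t$ the set of copies in $C_t$. Adding the balancers to $\Omega\cup J$ shows that $h(\bar G_0)\ge h(\Omega\cup J)+\alpha-|J|$. By (P1) and (P3),
$$nR_{Z_\Sigma}\ge e(G_0)+\tau(N-k-1)+h(\bar G_0).$$
Together these give
$$n(R_{Z_\Sigma}-R_0)\ge h(\Omega\cup J)-|J|-\rho(\Omega).\tag{16}$$

Let $B\subseteq\Omega$, and suppose that $t_j=(v_j,B\cup\{v_1,\dots,v_{j-1}\})$ is a test for $j=1,\dots,r$. Put $J'=\bigcup_jJ_{t_j}$. Starting from $B\cup(J\setminus J')$, add $v_1$, then the members of $J_{t_1}$, then $v_2$, and so on. When $v_j$ is added, no member of $C_{t_j}$ is present. When a copy of $u$ is added, no member of $C_u$ is present. Therefore
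$$h(B\cup\{v_1,\dots,v_r\}\cup J)\ge h\big(B\cup(J\setminus J')\big)+|J'|+r.\tag{17}$$

Adding a copy to a set of copies also raises $h$ by at least one. Apply (17) with $B=\emptyset$ and with $v_1,\dots,v_r$ a basis of $A\subseteq\Omega$. We obtain
$$h(A\cup J)\ge|J|+\rho(A).\tag{18}$$
With (16), this proves $R_{Z_\Sigma}\ge R_0$.

Now suppose that $R_{Z_\Sigma}=R_0$. Then $h(\Omega\cup J)=|J|+\rho(\Omega)$.

Let $a\in J_t$, where $t=(v,B)$. Since $v$ is not a coloop, some basis of $\mathcal M$ avoids $v$. Apply (17) to this basis, starting from the empty set. Then $a\notin J'$ and $h(J\setminus J')\ge h(a)+|J\setminus J'|-1$. It follows that $h(a)\le1$.

For any $B\subseteq\Omega$, apply (17) with $r=\rho(\Omega)-\rho(B)$. Since each copy has $h(a)\le1$, the right side of (17) is at least $h(B\cup J)+r$. Hence $h(B\cup J)\le|J|+\rho(B)$. So (18) is always an equality, and
$$\rho(A)+\tau|A|=p(A\mid J)=\lim\tfrac nLH(X_A\mid W,X_J)\qquad(A\subseteq\Omega).$$
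This function is almost entropic. As $\mathcal M$ has no coloops, the operation in Theorem 3(2) turns it into $\rho$. Thus $\mathcal M$ is almost entropic. ∎

### D. Scheme for Theorem 7

An almost entropic matroid supplies only approximate independence, whereas security must be perfect. The next lemma closes this gap. It removes unwanted terms from the orthogonal expansion of a density [22], in the spirit of the passage from almost $k$-wise independence to exact $k$-wise independence in [23].

**Lemma 6.** *Let $\mathcal M$ be almost entropic and let $\varepsilon>0$. Over arbitrarily large extensions $\mathbb F$ of $\mathbb F_q$, there is a random vector $s\in\mathbb F^\Omega$ with $H(s)\le(\rho(\Omega)+\varepsilon)\log|\mathbb F|$ such that, for every test $(v,B)$, $s_v$ is uniform and independent of $s_B$.*

*Proof:* Put $\nu=|\Omega|$, fix a small $\theta>0$, and let $\eta=(\theta/4)^\nu$. Take $\xi$ and $c$ from Theorem 3(1). Using independent copies of $\xi$, we may make $c$ arbitrarily large. Let $|\mathbb F|=q^{\lfloor(1-3\theta)c\rfloor}$.

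*Step 1: hashing.* For a test $(v,B)$ and any value of $\xi_B$, the variable $\xi_v$ is uniform on a set of size at least $q^{(1-2\theta)c}\ge q^{\theta c}|\mathbb F|$. Map the range of each $\xi_v$ to $\mathbb F$ by a uniformly random function.

Fix one of these sets and one element of $\mathbb F$. By the Chernoff bound, the fraction of the set mapped to that element lies within $(1\pm\eta)/|\mathbb F|$, except with probability at most $2\exp(-\eta^2q^{\theta c}/3)$. There are only $q^{O(c)}$ such choices. So for large $c$ some functions work for all of them. Call the resulting vector $\tilde s$. It satisfies $H(\tilde s)\le(\rho(\Omega)+\theta)c$.

Let $\varphi_A$ be the density of $\tilde s_A$ relative to the uniform distribution, viewed as a function on $\mathbb F^\Omega$. For every test $(v,B)$, we have pointwise
$$|\varphi_{B+v}-\varphi_B|\le\eta\varphi_B.\tag{19}$$

*Step 2: correction.* Put $\hat\varphi_A=\sum_{B\subseteq A}(-1)^{|A\setminus B|}\varphi_B$, so that $\varphi_A=\sum_{B\subseteq A}\hat\varphi_B$. The function $\hat\varphi_A$ depends only on the coordinates in $A$, and it averages to zero over each of them.

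Call $A$ *bad* if $(v,A-v)$ is a test for some $v\in A$. Then $(v,B)$ is a test for every $B\subseteq A-v$. By (19), every bad set satisfies $|\hat\varphi_A|\le\eta\Psi$, where $\Psi=\sum_{B\subsetneq\Omega}\varphi_B$. Define
$$\psi=\sum_{A\subseteq\Omega}\theta^{\nu-|A|}\sum_{B\subseteq A,\ B\text{ not bad}}\hat\varphi_B.$$
At most $4^\nu$ terms have been omitted, so
$$\psi\ge\sum_A\theta^{\nu-|A|}\varphi_A-4^\nu\eta\Psi\ge\varphi_\Omega+(\theta^\nu-4^\nu\eta)\Psi=\varphi_\Omega.$$
The average of $\psi$ is $(1+\theta)^\nu$. Let $s$ have density $\psi/(1+\theta)^\nu$.

For a test $(v,B)$, average this density over the coordinates outside $B+v$. Only terms $\hat\varphi_A$ with $A\subseteq B+v$ and $A$ not bad survive, and no such $A$ contains $v$. Hence $s_v$ is uniform and independent of $s_B$.

Finally, since $\psi\ge\varphi_\Omega$, the law of $s$ is a mixture of the law of $\tilde s$ and another law of weight at most $\nu\theta$. Thus
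$$H(s)\le(\rho(\Omega)+\theta)c+\nu^2\theta\log|\mathbb F|+1.$$
Taking $\theta$ small and then $c$ large proves the lemma. ∎

Assume that $\mathcal M$ is almost entropic, and take $s$ from Lemma 6. We use the code of Section V-A with $\ell=1$. Each key has two parts.

*The matroid part.* Call $u$ the parent of each of its copies, and call $o$ the parent of each balancer. Give each copy or balancer $a$ a uniform symbol $z_a\in\mathbb F$, independently of each other and of $s$. Put $s_o=-\sum_{v\in\Omega}s_v$ and
$$z_u=s_u-\sum_{a\text{ with parent }u}z_a\qquad(u\in\Omega+o).$$
Idle users have $z_i=0$. Then $\sum_iz_i=0$.

For every arrow $C\to i$, the symbol $z_i$ is uniform given the symbols outside $C+i$. If $i$ is a copy or a balancer, this holds because its symbol is used only by $i$ and by its parent, which lies in $C$.

For an arrow $C_t\to v$ with $t=(v,B)$, the cluster $C_t$ contains a child of $o$ and a child of each $u\in\Omega\setminus(B+v)$. These children act as one-time pads on their parents' symbols. The cluster contains no child of an element of $B+v$. So the outside symbols reveal only $s_B$ about $s$, and they include the symbols of all children of $v$. Since $s_v$ is uniform given $s_B$, so is $z_v$ given the outside symbols.

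*The linear part.* Let $\mathcal S$ be the space of zero-sum tuples $(\kappa_1,\dots,\kappa_N)$ with $\kappa_i\in\mathbb F^\tau$. With generic $\mathbf S\in\mathbb F^{n\times\tau}$ and $\mathbf b\in\mathbb F^n$, put
$$Z_i=(\kappa_i,z_i),\qquad V_i=\mathbf S\kappa_i+\mathbf bz_i.$$
Let $\mathcal S_G$ be the subspace on which $\kappa_{\bar G}=0$. It has dimension $k\tau$. Let $\pi_{G,\mathcal T}$ send $\kappa\in\mathcal S_G$ to its contribution to $M_{G,\mathcal T}$.

If $(G,\mathcal T)$ is not critical, Lemma 3 with $\mathbf S_{[N]}=\mathbf S$ shows that $\pi_{G,\mathcal T}$ is onto.

Suppose that it is critical, with arrow $C\to i$. Fix $i'\in C$ and add the set $A=\{i,i'\}$ with $\mathbf S_A=\mathbf b$. By Lemma 5, condition (10) now holds. So by Lemma 3, every nonzero functional vanishing on the image of $\pi_{G,\mathcal T}$ has $(\mathbf a_i-\mathbf a_{i'})\mathbf b\ne0$. In particular, the functionals vanishing on the image form a space of dimension at most one.

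To find one, look for a solution with $\mathbf a_u=\mathbf a$ for all $u\in C$. There are $2n$ unknowns $(\mathbf a,\mathbf a_i)$, and the number of equations is
$$|\Gamma(C)\setminus\mathcal T|+|\mathcal H_i\setminus\mathcal T|+\tau=2n-1.$$
So a nonzero solution exists, and the image of $\pi_{G,\mathcal T}$ is its kernel. Since $(\mathbf a_i-\mathbf a)\mathbf S=0$, this functional takes the following value on the full masks:
$$\sum_{u\in G}\mathbf a_uV_u=-\mathbf a\sum_{u\notin G}V_u+(\mathbf a_i-\mathbf a)\mathbf b\,z_i,\qquad(\mathbf a_i-\mathbf a)\mathbf b\ne0.\tag{20}$$

By Lemma 5, every $\pi_{G,\mathcal T}$ therefore has rank at most $(k-1)\tau+\sigma$. Its kernel has dimension at least $\tau-\sigma$. Apply Lemma 4 with $c=\tau-\sigma$, and draw $\kappa$ uniformly from $\mathcal S'$, independently of $z$. The field size needed for these choices depends only on the network.

*Security:* Given $(z,\kappa_{\bar G})$, the vector $M_{G,\mathcal T}$ is uniform on a coset of the image of $\pi_{G,\mathcal T}$. For a noncritical pair, this coset is the whole space. For a critical pair, it is determined by the value (20), which is uniform given $Z_{\bar G}$ because $z_i$ is. In both cases $M_{G,\mathcal T}$ is uniform given $Z_{\bar G}$, and Lemma 2 applies.

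*Key rate:* Since $L=n\log|\mathbb F|$,
$$\frac{nH(Z)}L\le\tau(N-1)-(\tau-\sigma)+\alpha+\rho(\Omega)+\varepsilon=nR_0+\varepsilon.$$
Letting $\varepsilon\to0$ gives $R_{Z_\Sigma}^*=R_0$.

Deleting coloops does not affect whether a matroid is almost entropic. An algorithm deciding whether $R_{Z_\Sigma}^*\le R$ would therefore contradict Theorem 3(3). This completes the proof of Theorem 7. ∎

## VII. Conclusion

We determined the key region of communication-optimal HSA with a trusted server on every separated homogeneous network. The region is a computable polygon, it is attained by zero-sum keys on groups of users, and it can exhibit a strict trade-off between the two key rates. The polygon remains an outer bound on all homogeneous networks. For that full class, exact comparison of the source key rate with a rational number is undecidable.

Several questions remain:

1. The reduction needs unbounded $T_h$. Is the region computable for each fixed $T_h$, in particular for $T_h=1$ when users may have identical relay sets?
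2. Theorem 7 does not rule out approximation. How closely can the source key rate be approximated in general?
3. Is there an analogue of Theorem 5 when the server joins the coalition?

## References

[1] M. Xu, X. Han, K. Wan and G. Ge, "On hierarchical secure aggregation against relay and user collusion," arXiv:2511.20117, 2025.

[2] K. Bonawitz *et al.*, "Practical secure aggregation for privacy-preserving machine learning," *Proc. ACM CCS*, 2017.

[3] Y. Zhao and H. Sun, "Secure summation: Capacity region, groupwise key, and feasibility," *IEEE Trans. Inf. Theory*, vol. 70, 2024.

[4] X. Zhang, K. Wan, H. Sun, S. Wang, M. Ji and G. Caire, "Optimal communication and key rate region for hierarchical secure aggregation with user collusion," arXiv:2410.14035, 2024.

[5] X. Zhang, Z. Li, K. Wan, H. Sun, M. Ji and G. Caire, "Fundamental limits of hierarchical secure aggregation with cyclic user association," arXiv:2503.04564, 2025.

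[6] Z. Li, X. Zhang, J. Lv, J. Fan, H. Chen and G. Caire, "Collusion-resilient hierarchical secure aggregation with heterogeneous security constraints," arXiv:2507.14768, 2025.

[7] Z. Li, Y. Zhao, X. Zhang and G. Caire, "On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience," arXiv:2603.19705, 2026.

[8] M. Lu, Z. Li, H. Chen and M. Xie, "On the capacity of hierarchical secure aggregation with groupwise keys," arXiv:2604.26344, 2026.

[9] L. Hu and S. Ulukus, "On the capacity region of individual key rates in vector linear secure aggregation," arXiv:2601.03241, 2026.

[10] H. Narayanan, "The principal lattice of partitions of a submodular function," *Linear Algebra Appl.*, vol. 144, 1991.

[11] C. Chan, A. Al-Bashabsheh, Q. Zhou, T. Kaced and T. Liu, "Info-clustering: A mathematical theory for data clustering," *IEEE Trans. Mol. Biol. Multi-Scale Commun.*, vol. 2, 2016.

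[12] J. Brakensiek, S. Gopi and V. Makam, "Generic Reed–Solomon codes achieve list-decoding capacity," *Proc. ACM STOC*, 2023.

[13] O. Alrabiah, V. Guruswami and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," arXiv:2304.09445, version of March 2024.

[14] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[15] F. Matúš and L. Csirmaz, "Entropy region and convolution," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[16] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025.

[17] L. Kühne and G. Yashfe, "On entropic and almost multilinear representability of matroids," arXiv:2206.03465, 2022.

[18] R. Dougherty, C. Freiling and K. Zeger, "Networks, matroids, and non-Shannon information inequalities," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

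[19] S. El Rouayheb, A. Sprintson and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[20] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, vol. 69, 2023.

[21] R. W. Yeung, *Information Theory and Network Coding*. Springer, 2008.

[22] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[23] N. Alon, O. Goldreich and Y. Mansour, "Almost $k$-wise independence versus $k$-wise independence," *Inf. Process. Lett.*, vol. 88, 2003.
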